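# Validating Edge-Preserving Restoration for Every Finite Blur and Locally Sparse Discontinuities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Geman and Reynolds restore an image $X^0$ from data $Y=\mathcal KX^0+\eta$ by minimizing a functional $\mathcal H$ that adds a concave penalty on $k$th order differences to a quadratic data term. They asked whether the minima of $\mathcal H$ must resemble $X^0$. We prove that they do, for every order $k$ and every finitely supported point spread function of unit mass, when the discontinuities of $X^0$ are locally sparse. This means that they occupy a fraction at most $c(\log L)^{-p}$ of each $L\times L$ window. If the transfer function vanishes on a line, the same bound is required along one associated lattice direction.

When the data weight is matched to the noise, *every stationary point* of $\mathcal H$ differs from $X^0$ by at most a fixed power of $L$ times the noise level, at every pixel outside a margin along the frame. The constants depend on the blur and the model, including the ratio of the grey-level range to the scale parameter, but not on the size of the image. Anisotropic total variation is a special case. If $X^0$ is integer valued, has no discontinuities near the frame, and the noise is polynomially small in $L$, then $X^0$ is the unique global minimum among integer-valued images.

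The main step is an uncertainty principle: an array that the blur nearly erases cannot have much of its $\ell^1$ mass on a locally sparse set. Its proof uses the curvature of the zero set of the transfer function and the planar Kakeya maximal theorem.

**Index Terms**—Concave stabilizers, image deblurring, Kakeya maximal function, model validation, total variation, uncertainty principle.

## I. Introduction

### A. What a Blur Erases

Let $\gamma$ be a real, finitely supported point spread function (PSF) on $\mathbb Z^2$ with $\sum_t\gamma_t=1$. Put

$$(\mathcal KX)_s=\sum_t\gamma_{s-t}X_t,\qquad \hat\gamma(\xi)=\sum_t\gamma_te^{-i\xi\cdot t}.$$

The transfer function $\hat\gamma$ often has zeros. For a uniform motion blur they lie on lines. For a symmetric blur whose transfer function changes sign, as in defocusing, they fill out curves. Every superposition of waves with these frequencies is erased. The reconstruction must therefore rely on prior constraints to exclude a large family of ringing patterns.

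Geman and Reynolds [1] used the constraint that the $k$th order differences of $X^0$ are small except at discontinuities. They proposed to validate this model by showing that $X^0$ is the global minimum of their functional with high probability, over a class such as the locally quadric images with large components. Finding this out of reach, they proved that a horizontal or vertical step edge is a coordinate-wise minimum. That result says nothing about the other minima.

We locate all the minima, local and global. The class of images is defined only by counting discontinuities. It allows curved boundaries, corners, junctions, thin lines, and patches of arbitrary texture, with no assumption on the signs of the jumps or on their separation.

### B. Summary of Results and Methodology

Call a set of pixels sparse at scale $L$ if it has density at most $c(\log L)^{-p}$ in every $L\times L$ window, and in every run of $L$ pixels in a *null direction* of the blur. There are finitely many null directions, and none unless $\hat\gamma$ vanishes on a line. Precise definitions are in Section II.

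Theorem 1 states that such a set $E$ satisfies

$$\sum_{s\in E}|u_s|\le \epsilon\,\|u\|_1+L^{A}\|\mathcal Ku\|_1\qquad\text{for all }u\in\ell^1(\mathbb Z^2),$$

where $\epsilon$ is small when $c$ is small. Thus nearly a constant fraction of the pixels may be discontinuities, and the cost of inverting the blur is still only polynomial in the window size.

Theorem 2 concerns images with bounded grey levels and sparse discontinuities, with the data weight matched to the noise. Every stationary point of the functional is then within a power of $L$ times the noise level of $X^0$, pixel by pixel, away from the frame. The bound holds on the discontinuities as well as between them.

Theorem 3 gives the global statement sought in [1]. It applies to integer-valued images whose discontinuities are sparse and avoid the frame, at polynomially small noise. Both Theorem 2 and Theorem 3 apply with the low-noise weight recommended in [1].

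The idea behind Theorem 1 is that waves whose frequencies lie on a curved arc cannot interfere constructively in a typical window. This is classical when windows are weighted by the fourth power of the amplitude. A stabilizer with a corner at the origin requires weighting by the first power. We pass from one to the other by an atomic decomposition into wave packets, controlled by the Kakeya maximal function.

### C. Related Approaches

Recovery by $\ell^1$ minimization from a non-concentration inequality goes back to Logan, and was developed by Donoho and Stark [2] and Donoho and Logan [3]; see [4] for higher dimensions. Dobson and Santosa [5] brought this type of argument to total variation restoration [6]. The local density estimates of [3], [4] treat, at window size $L$, a spectrum of diameter about $1/L$. We use the same idea for isolated zeros and for lines. A zero curve consists of about $L$ such pieces, so adding the estimates would only allow density of order $1/L$. Felzenszwalb [7] found the sharp sparsity bound for a one-dimensional box blur.

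Other guarantees for deblurring assume a source or identifiability condition on the particular image [8], [9], or a minimum separation between point sources [10]. Guarantees based on restricted isometries [11] are verified for random measurements. Nikolova [12] analyzed the edges of minimizers of nonconvex functionals. Loh and Wainwright [13] showed that all stationary points of certain nonconvex regressions are accurate, assuming restricted strong convexity. Like them, we test stationarity in the direction of the truth. Here the required property of $\mathcal K$ is proved rather than assumed, and the test is localized to give a bound at each pixel.

Iosevich and Mayeli [14] applied Fourier restriction estimates to signal recovery on finite groups, under bounds on the total size of the support. Uncertainty principles for thin spectral sets under a geometric control condition appear in [15]. The closest analytic result is due to Carbery, Iliopoulou, and Wang [16]. Their weighted inequality gives non-concentration in $L^2$ for an arc of nonvanishing curvature, with an arbitrarily small power loss. Theorem 1 is an $\ell^1$ estimate, loses only logarithms, and allows singular and flat zero sets.

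The fourth-power estimate below is due to Fefferman and Córdoba [17], [18]. The sorting of wave packets by level sets follows Chang and Fefferman [19].

## II. Images With Locally Sparse Discontinuities

Fix an order $k\ge1$. Let $w\ge k$ be the least integer with $\gamma$ supported in $[-w,w]^2$. The data $Y=\mathcal KX^0+\eta$ are given on an $N\times N$ square $S$, with $N\ge k$. Images are defined on $S_0=S+[-w,w]^2$ and take values in $[0,G]$. No boundary values are assumed known. Lattice distances are measured in the maximum norm.

A *clique* $C$ consists of an anchor $s$ and a pair $\alpha=(\alpha_1,\alpha_2)$ of nonnegative integers with $\alpha_1+\alpha_2=k$, such that $s+[0,\alpha_1]\times[0,\alpha_2]\subset S_0$. We write $D_CX=(D^\alpha X)_s$ for the corresponding forward difference. For $k=1,2,3$ these give the constant, planar, and quadric models of [1]. The functional is

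$$\mathcal H(X)=\sum_C\phi(D_CX/\Delta)+\lambda\sum_{s\in S}\big(Y_s-(\mathcal KX)_s\big)^2. \tag{2.1}$$

We assume that $\phi$ is even, and that on $[0,\infty)$ it is concave and continuously differentiable, with $\phi'>0$ and $\phi'(0+)=1$. The main examples are $\phi(u)=-(1+|u|)^{-1}$, used in [1], and $\phi(u)=|u|$.

An image $X\in[0,G]^{S_0}$ is *stationary* if the one-sided derivative of $\mathcal H$ at $X$ toward every other point of $[0,G]^{S_0}$ is nonnegative. Every local minimum is stationary.

A primitive vector $v\in\mathbb Z^2$ is a *null direction* if, for some $\theta$, the function $\hat\gamma$ vanishes on the whole circle

$$\{\xi\in\mathbb T^2:\ \xi\cdot v\equiv\theta \pmod{2\pi}\}.$$

We call this a *null circle*. There are only finitely many (Lemma 1).

**Definition 1:** A set $E\subset\mathbb Z^2$ is *$(L,\delta)$-sparse* if

1. every $L\times L$ window contains at most $\delta L^2$ points of $E$;
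2. for each null direction $v$, every run $s,s+v,\dots,s+(L-1)v$ contains at most $\delta L$ points of $E$.

The weight $\lambda$ determines a grey-level tolerance

$$\nu=\frac1{\lambda\Delta}.$$

Fix a constant $b>0$. The *edge set* of $X^0$ is the set of anchors of cliques with $|D_CX^0|>b\nu$. Thus $X^0$ need only be approximately polynomial between its edges.

## III. Discontinuities and the Blur

**Theorem 1 (Non-concentration):** There are an absolute constant $q$ and a constant $A_0$, depending only on $\gamma$, with the following property. If $L\ge3$, $0<\delta\le1$, and $E$ is $(L,\delta)$-sparse, then every $u\in\ell^1(\mathbb Z^2)$ satisfies

$$\sum_{s\in E}|u_s|\le A_0\,\delta^{3/4}(\log L)^q\,\|u\|_1+L^{A_0}\|\mathcal Ku\|_1. \tag{3.1}$$

The proofs of all three theorems are in the Appendix. For Theorem 1 we divide $u$ into three parts.

- The first has frequencies near null circles or near finitely many exceptional points. Its modulus is dominated by averages along runs or over windows.
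- The second has frequencies at which $|\hat\gamma|$ exceeds a negative power of $L$. It is recovered from $\mathcal Ku$.
- The third has frequencies very close to curved arcs. On windows of a suitable size, its fourth-power averages are, in total, at most a power of $\log L$ times its first-power averages. Hölder's inequality then keeps it off $E$.

## IV. Model Validation

Put $p=4q/3$. In Theorems 2 and 3, $A$ is a sufficiently large constant depending only on $\gamma$, $k$, $\phi$, $b$, and $G/\Delta$. For $L\ge3$, let $\mathcal C_L$ be the class of images in $[0,G]^{S_0}$ whose edge sets are $(L,\delta)$-sparse with

$$\delta=A^{-1}(\log L)^{-p}.$$

**Theorem 2 (Stationary Points):** Let $X^0\in\mathcal C_L$. Put $\mu=2+\lambda\Delta^2$ and $r=A\sqrt\mu\,\log\mu$. Suppose that the square of radius $r$ about a pixel $s$ lies in $S$, and that $|\eta|\le b\nu$ on this square. Then every stationary point $X$ of $\mathcal H$ satisfies

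$$|X_s-X^0_s|\le L^A\nu. \tag{4.1}$$

**Theorem 3 (Exact Recovery):** Let $X^0\in\mathcal C_L$ be integer valued, with edge set at distance at least $L^A$ from $\mathbb Z^2\setminus S$. Suppose that $\nu\le L^{-A}$ and that $|\eta|\le b\nu$ on $S$. Then every integer-valued $X\in[0,G]^{S_0}$ satisfies

$$\mathcal H(X)-\mathcal H(X^0)\ge\frac1{A\Delta}\sum_{s\in S_0}|X_s-X^0_s|. \tag{4.2}$$

In particular, $X^0$ is the unique global minimum among integer-valued images.

*Comments:*

1. Suppose that each $L\times L$ window contains at most $nL$ edge sites, and that each run of length $L$ in a null direction contains at most $n\sqrt L$. Then $X^0\in\mathcal C_L$ once $L$ exceeds a constant depending on $n$ and the model. This makes precise the requirement that components be large relative to the blur. The class $\mathcal C_L$ is much larger, since it allows almost $L^2$ edge sites per window.

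2. Neither the error bound nor the margin $r$ depends on $N$.

3. Inequality (4.2) also controls near-minima. The total error of an integer-valued state is at most a constant times its excess energy.

4. The constant $A$ is not uniform in $\gamma$. It must be large when $\hat\gamma$ is tiny on a sizable region, as for a wide Gaussian. The proof also needs greater sparsity as $\phi'(2^kG/\Delta)$ decreases. It therefore does not show that a bounded $\phi$ outperforms total variation.

5. Long edges parallel to a null direction are excluded. In particular, we do not cover an axis-parallel step edge under a square box blur. Example 1 shows that condition 2 of Definition 1 cannot simply be deleted.

## V. Parameter Selection and Dual Relaxation

Suppose the $\eta_s$ are Gaussian with mean zero and variance $\sigma^2$. Given $0<\epsilon<1$, define $d$ by $\Pr(|\eta_s|>\sigma d)=\epsilon/|S_0|$. The low-noise rule of [1, (4.3)] has the form

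$$\lambda=\frac{b}{\Delta\sigma d}, \tag{5.1}$$

where $b$ depends only on $k$ and $\sum_t\gamma_t^2$. With this choice $b\nu=\sigma d$.

**Corollary 1:** Let $X^0\in\mathcal C_L$, with the edge set defined by the parameters chosen in each case below.

a) Choose $\lambda$ by (5.1). With probability at least $1-\epsilon$, every stationary point has error at most $L^A\sigma d/b$ at every pixel whose square of radius $r$ lies in $S$. If $X^0$ is as in Theorem 3 and $\sigma d\le bL^{-A}$, then (4.2) holds on the same event.

b) Let $\sigma\le\Delta/2$ and $b=1$. Choose $\lambda$ so that $\nu=4\sigma\sqrt{\log(\Delta/\sigma)}$. Any estimator that selects a stationary point then has mean square error

$$O\big(L^{2A}\sigma^2\log(\Delta/\sigma)\big)$$

at each such pixel, uniformly in $N$.

*Proof:* Part a) follows from a union bound. In b), the square of radius $r$ has $O((\Delta/\sigma)^2)$ sites, and $\Pr(|\eta_t|>\nu)\le2(\sigma/\Delta)^8$. Hence (4.1) fails with probability $O((\sigma/\Delta)^6)$. The error never exceeds $G$. ∎

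The result also applies to alternating minimization of the dual energy of [1], known as the half-quadratic algorithm [20]. To keep the bond strengths finite, let $\mathcal H_\nu$ be (2.1) with $\phi(D_CX/\Delta)$ replaced by $F((D_CX)^2)$, where

$$F(z)=\phi\big(\sqrt{z+\nu^2}/\Delta\big).$$

Given $X^{(n)}$, set $B_C=F'((D_CX^{(n)})^2)$. Let $X^{(n+1)}$ minimize

$$\sum_CB_C(D_CX)^2+\lambda\|Y-\mathcal KX\|_2^2$$

over $[0,G]^{S_0}$.

**Corollary 2:** Under the hypotheses of Theorem 2, every limit point of this iteration satisfies (4.1), whatever the starting image.

*Proof:* The function $F$ is concave. Hence the quadratic above, plus a constant, is a majorant $\mathcal Q(\cdot\,|X^{(n)})$ of $\mathcal H_\nu$ that is tangent to it at $X^{(n)}$. The energies decrease, and $\mathcal H_\nu(X^{(n+1)})\le\mathcal Q(X|X^{(n)})$ for every admissible $X$.

A limit point $X^*$ therefore satisfies $\mathcal H_\nu(X^*)\le\mathcal Q(X|X^*)$, with equality at $X=X^*$. It minimizes its own majorant, so it is stationary for $\mathcal H_\nu$. The proof of Theorem 2 covers $\mathcal H_\nu$; see (A.9). ∎

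## VI. Examples

The following examples show what any result of this kind must allow for. In Examples 2 and 3, we assume that $\hat\gamma(\xi^0)=0$ and that $\delta L$ exceeds a constant depending on $k$.

**Example 1 (Null Directions):** Suppose $\hat\gamma$ vanishes on the circle $\xi\cdot v\equiv\theta$. Put $g_{s+nv}=\cos n\theta$ for $n\in\mathbb Z$, and $g=0$ elsewhere. Then $\mathcal Kg=0$. The two images $\frac G2(1\pm g)$ give identical data and differ by $G$ at $s$. Each has only $O(L)$ edge sites per window. Thus condition 1 of Definition 1 is insufficient for every method.

**Example 2 (A Power of $L$ Is Needed):** Let

$$g_t=(1-|t-s|/n)_+\cos\big(\xi^0\cdot(t-s)\big),\qquad n=\lfloor\delta L/4\rfloor.$$

The cosine is erased and the envelope has slope $1/n$, so $|\mathcal Kg|=O(1/n)$. The edge set of $G/2+mg$ lies in a square of side at most $\delta L$, and is therefore $(L,\delta)$-sparse.

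Take $m=\min(G/2,\ c\,\delta L\,b\nu)$ with $c$ small. Then $G/2$ and $G/2+mg$ can produce the same data under noise bounded by $b\nu$. Every method has error at least $m/2$ at $s$ for one of them.

**Example 3 (Linear Methods Fail):** Let $T$ be any linear estimator, and let $e(X)=(T\mathcal KX-X)_s$ be its error on noiseless data. The image

$$X_t=\tfrac G2\big(1+\cos(\xi^0\cdot(t-s))\big)$$

has the same blur as the constant $G/2$. Hence $e(X)-e(G/2)=-G/2$.

Let $n=\lceil4(k+1)^2/\delta\rceil\le L$, and write $X$ as the sum of its restrictions to the $n^2$ cosets of $n\mathbb Z^2$. The edge set of each restriction lies in at most $(k+1)^2$ cosets. A coset meets a run in at most $2L/n$ points and a window in at most $(2L/n)^2$ points. So all these edge sets are $(L,\delta)$-sparse.

By linearity, one of these $n^2$ images, or the constant image, has error at least $G/(2n^2+2)$. Thus the worst-case error of a linear filter stays bounded away from zero even without noise, whereas the bound (4.1) tends to zero with $\nu$.

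## VII. Conclusion

For images with bounded grey levels and sparse discontinuities in the sense of Definition 1, and with the weight matched to the noise, the functional of Geman and Reynolds has no stationary point that is far from the original image away from the frame. This holds for every finite blur of unit mass and every order of the model. The zeros of the transfer function, which defeat all linear methods, cost only a factor polynomial in the window size.

We have not determined whether the logarithm in the admissible density can be removed, or the best exponent in (4.1). Thick regions with boundaries parallel to a null direction would require a different argument.

## Appendix

We write $x\lesssim y$ or $x=O(y)$ when $x$ is at most a constant times $y$, and $c$ for a small positive constant. Through the proof of Theorem 1, constants depend only on $\gamma$ (in Lemmas 2 and 3, only on $J_0$). Afterward they may also depend on $k$, $\phi$, $b$, and $G/\Delta$. The *spectrum* of a function is the support of its Fourier transform.

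We use three published results.

**(T1)** Let $M$ be the maximal operator over all rectangles in $\mathbb R^2$ containing the given point, of any size and direction, whose ratio of sides is at most $n\ge3$. Its norm on $L^2$ is at most an absolute constant times an absolute power of $\log n$ [18], [21].

**(T2)** If $F\in L^1(\mathbb R^2)$ has spectrum in a ball of fixed radius, then

$$|F(y')|(1+|y-y'|)^{-4}\lesssim\big(M_0|F|^{1/2}(y)\big)^2,$$

where $M_0$ is the Hardy–Littlewood maximal operator. This is Peetre's inequality [22, Section 1.3.1].

**(T3)** Globally subanalytic sets and functions admit finite analytic cell decompositions. Such functions of one variable are piecewise monotone. A positive one on $(0,1/2]$ is bounded below near zero by a power of its argument [23].

### The Zero Set

**Lemma 1:** Let $Z=\{\xi\in\mathbb T^2:\hat\gamma(\xi)=0\}$. There are finitely many null circles. There is a set $Z_0\subset Z$, consisting of these circles and finitely many points, such that $Z\setminus Z_0$ is a finite disjoint union of open analytic arcs of diameter less than one, with endpoints in $Z_0$. After possibly exchanging coordinates, each arc is a graph $\xi_2=f(\xi_1)$ with $|f'|\le1$ and with $f''$ monotone and nonzero.

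Moreover, there is a constant $A_1$ such that for $0<\rho\le1/2$:

a) at a point of an arc at distance at least $\rho$ from $Z_0$, we have $\rho^{A_1}\le|f''|\le\rho^{-A_1}$ and $|f'''|\le\rho^{-A_1}$, and the other arcs are at distance at least $\rho^{A_1}$;

b) the $\rho$-neighborhood of $Z$ has area $O(\rho)$, and $|\hat\gamma|\ge\rho^{A_1}$ outside it.

*Proof:* Since $\hat\gamma(0)=1$, the set $Z$ has dimension at most one. By (T3), it splits into finitely many points and short analytic graphs. We may arrange that $|f'|\le1$ on each graph, and that each of $f''$ and $f'''$ has constant sign or vanishes identically.

If $f''\equiv0$, then by analyticity $\hat\gamma$ vanishes on a whole line $\xi^0+\mathbb R\omega$. Exponentials with distinct frequencies are independent, so $\omega\cdot t=\omega\cdot t'$ for two distinct points $t,t'$ in the support of $\gamma$. The line therefore projects onto a null circle whose direction $v$ is parallel to $t-t'$. The same argument applies to any null circle, so there are finitely many null directions. For each of them there are finitely many values of $\theta$, since otherwise $\hat\gamma\equiv0$.

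The remaining graphs are strictly convex or concave, so they meet the null circles in finitely many points. Put these points, the isolated points, and all endpoints in $Z_0$.

On the compact part of an arc at distance at least $\rho$ from $Z_0$, the quantities in a) are continuous, and those to be bounded below are positive. Their extrema are globally subanalytic, monotone functions of $\rho$, so (T3) gives power bounds. The same argument applies to $|\hat\gamma|$ in b). Multiplicative constants are absorbed into $A_1$ because $\rho\le1/2$. The area bound holds because $Z$ is a finite union of points and Lipschitz graphs. ∎

### Functions With Spectrum Near an Arc

Let $\ell\ge3$ and $\ell^{-1}\le\kappa\le\ell$. Let $f\in C^2(\mathbb R)$ satisfy $\kappa\le|f''|\le2\kappa$. Let $(t_j)$ be a finite family with $|f'(t_j)|\le1$ and with at most $J_0$ members in any interval of length $1/\ell$. For $J\ge1$, define the parallelograms

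$$P_j(J)=\Big\{(t_j,f(t_j))+\frac{y_1}{\ell}\,(1,f'(t_j))+\frac{y_2\kappa}{\ell^2}\,(0,1):\ |y_1|,|y_2|\le J\Big\}.$$

**Lemma 2 (Fefferman, Córdoba):** If $F_j\in L^1$ has spectrum in $P_j(J)$, then

$$\Big\|\sum_jF_j\Big\|_4\lesssim J^{1/2}\Big\|\sum_j|F_j|^2\Big\|_2^{1/2}.$$

*Proof:* A point of $P_j(J)$ has the form $(t,f(t)+O(\kappa J^2\ell^{-2}))$ with $|t-t_j|\le J/\ell$. Suppose $x\in P_j(J)+P_{j'}(J)$. Write the first coordinates of the two summands as $x_1/2\pm y$ with $y\ge0$. Then

$$f(x_1/2+y)+f(x_1/2-y)=x_2+O(\kappa J^2\ell^{-2}).$$

The derivative of the left side has constant sign and modulus at least $2\kappa y$. Hence $x$ determines $y^2$ to within $O(J^2\ell^{-2})$, and $y$ to within $O(J/\ell)$.

It follows that each $x$ belongs to $O(J^2)$ of the sets $P_j(J)+P_{j'}(J)$. By Plancherel's theorem,

$$\Big\|\sum_{j,j'}F_jF_{j'}\Big\|_2^2\lesssim J^2\sum_{j,j'}\|F_jF_{j'}\|_2^2,$$

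which is the claim. ∎

Tile the plane by squares $Q$ of side $\ell$, and define

$$\|U\|_{(n)}=\sum_Q|Q|^{1-1/n}\|U\|_{L^n(Q)},\qquad n=1,2,4.$$

Then $\|U\|_{(1)}=\|U\|_1$, and Hölder's inequality gives

$$\|U\|_{(2)}\le\|U\|_1^{1/3}\,\|U\|_{(4)}^{2/3}. \tag{A.1}$$

**Lemma 3:** There is an absolute constant $q_0$ such that, if $U_j\in L^1$ has spectrum in $P_j(J_0)$, then

$$\Big\|\sum_jU_j\Big\|_{(4)}\lesssim(\log\ell)^{q_0}\Big\|\Big(\sum_j|U_j|^2\Big)^{1/2}\Big\|_1 .$$

*Proof:* Discard those $U_j$ that vanish identically.

*Tubes.* Put

$$\Lambda_jx=\big((x_1+f'(t_j)x_2)/\ell,\ \kappa x_2/\ell^2\big).$$

For $m\in\mathbb Z^2$, let $T=T(j,m)=\Lambda_j^{-1}(m+[-1,1]^2)$. Tubes with different indices are regarded as different. Every dilate of a tube lies in a rectangle of comparable area whose ratio of sides is at most $4\ell^2$. Every square $Q$ that meets $T$ lies in a fixed dilate of $T$.

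Let $M$ be the operator in (T1) with $n=4\ell^2$, and let $\|M\|$ be its $L^2$ norm. Define

$$\omega_T(x)=(1+|\Lambda_jx-m|)^{-4},\qquad a_T=\sup_x\,\omega_T(x)|U_j(x)|,\qquad \mathcal S=\Big(\sum_Ta_T^2\,1_T\Big)^{1/2}.$$

Applying (T2) to $U_j\circ\Lambda_j^{-1}$ gives $a_T\lesssim(M|U_j|^{1/2})^2$ on $T$. The tubes with a given $j$ have bounded overlap, so

$$\mathcal S^2\lesssim\sum_j(M|U_j|^{1/2})^4.$$

Acting componentwise, $M$ has norm at most $\|M\|$ on the vector-valued spaces $L^2(l^2)$ and $L^2(l^\infty)$. By linearization and interpolation, the same holds on $L^2(l^4)$. Therefore

$$\|\mathcal S\|_1\lesssim\|M\|^2\Big\|\Big(\sum_j|U_j|^2\Big)^{1/2}\Big\|_1. \tag{A.2}$$

*Levels.* Let $\Omega_n=\{\mathcal S>2^n\}$ for $n\in\mathbb Z$. Since $a_T>0$ and $\mathcal S\in L^1$, each tube belongs to exactly one of the families

$$\mathcal T_n=\{T:\ |T\cap\Omega_n|>|T|/2\ge|T\cap\Omega_{n+1}|\}.$$

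Let $\Omega_n^*$ be the union of the squares $Q$ that meet a tube of $\mathcal T_n$. On this set $M1_{\Omega_n}\ge c$. Hence

$$|\Omega_n^*|\lesssim\|M\|^2|\Omega_n|. \tag{A.3}$$

For $g\ge0$, summing over dyadic dilates of $T$ gives $\int g\,\omega_T\lesssim|T|\inf_TMg$. At least half of each $T\in\mathcal T_n$ lies outside $\Omega_{n+1}$. Consequently

$$\begin{aligned}\int g\sum_{T\in\mathcal T_n}a_T^2\omega_T&\lesssim\sum_{T\in\mathcal T_n}a_T^2\int_{T\setminus\Omega_{n+1}}Mg\\&\le\int_{\Omega_n^*\setminus\Omega_{n+1}}\mathcal S^2\,Mg\ \le\ 4^{n+1}|\Omega_n^*|^{1/2}\|M\|\,\|g\|_2 .\end{aligned}$$

By duality,

$$\Big\|\sum_{T\in\mathcal T_n}a_T^2\omega_T\Big\|_2\lesssim4^n\|M\|\,|\Omega_n^*|^{1/2}. \tag{A.4}$$

*Atoms.* Choose a smooth $\psi$ supported in $[-1,1]^2$ with $\sum_m\psi(y-m)=1$. Put

$$V_n(x)=\sum_{T(j,m)\in\mathcal T_n}\psi(\Lambda_jx-m)\,U_j(x).$$

Then $\sum_nV_n=\sum_jU_j$, and $V_n$ is supported in $\Omega_n^*$.

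Write $\psi=\sum_{i\ge0}\psi_i$, where $\psi_i$ has spectrum in the ball of radius $2^{i+1}$ and $|\psi_i(y)|\lesssim4^{-i}(1+|y|)^{-8}$. The function

$$F_{ij}(x)=U_j(x)\sum_{m:\,T(j,m)\in\mathcal T_n}\psi_i(\Lambda_jx-m)$$

has spectrum in $P_j(J_0+2^{i+1})$. Also $|F_{ij}|\lesssim4^{-i}\sum a_T\omega_T$, summed over the same tubes. Since $\sum_m\omega_{T(j,m)}\lesssim1$, the Cauchy–Schwarz inequality gives

$$\sum_j|F_{ij}|^2\lesssim16^{-i}\sum_{T\in\mathcal T_n}a_T^2\omega_T.$$

Apply Lemma 2 for each $i$, use (A.4), and sum the series $\sum_i2^{i/2}4^{-i}$. The result is

$$\|V_n\|_4\lesssim2^n\|M\|^{1/2}|\Omega_n^*|^{1/4}.$$

Because $\Omega_n^*$ is a union of squares $Q$, Hölder's inequality and (A.3) give

$$\|V_n\|_{(4)}\le|\Omega_n^*|^{3/4}\|V_n\|_4\lesssim\|M\|^{5/2}\,2^n|\Omega_n| .$$

Finally, $\sum_n2^n|\Omega_n|\lesssim\|\mathcal S\|_1$. The lemma follows from (A.2) and (T1). ∎

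### Proof of Theorem 1

Fix a smooth function $\chi$ on $\mathbb R$ that equals one on $[-1,1]$ and is supported in $[-2,2]$.

*Step 1: null circles and exceptional points.* To each null circle associate the Fourier multiplier $\chi(L(\xi\cdot v-\theta))$. To each of the finitely many additional points $\xi^0$ of $Z_0$ associate $\chi(L(\xi_1-\xi^0_1))\,\chi(L(\xi_2-\xi_2^0))$. Both are understood periodically. Call the resulting operators $\Pi_1,\dots,\Pi_I$.

A kernel of the first kind is supported on $\mathbb Zv$ and is $O(L^{-1}(1+|n|/L)^{-2})$ at $nv$. A kernel of the second kind is $O(L^{-2}(1+|t|/L)^{-3})$ at $t$. Each kernel thus has $\ell^1$ norm $O(1)$. By Definition 1, each of its translates has $\ell^1$ mass $O(\delta)$ on $E$.

Put $u'=\prod_i(1-\Pi_i)u$. Since

$$u-u'=\sum_i\Pi_i\prod_{i'<i}(1-\Pi_{i'})u,$$

and all these operators commute with $\mathcal K$, we have

$$\sum_E|u-u'|\lesssim\delta\|u\|_1,\qquad\|u'\|_1\lesssim\|u\|_1,\qquad\|\mathcal Ku'\|_1\lesssim\|\mathcal Ku\|_1. \tag{A.5}$$

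The spectrum of $u'$ is at distance at least $c/L$ from $Z_0$.

*Step 2: frequencies transmitted by the blur.* Let $\ell=L^{A_2}$, where $A_2$ is a large integer depending on $\gamma$. Put $\rho=\ell^{-4A_1}/2$. Let $u''$ be obtained from $u'$ by the multiplier $\chi(|\hat\gamma|^2/\rho^2)$. By Lemma 1b), its spectrum is within $\ell^{-4}$ of $Z$.

The difference $u'-u''$ is obtained from $\mathcal Ku'$ by the multiplier

$$\big(1-\chi(|\hat\gamma|^2/\rho^2)\big)/\hat\gamma.$$

The derivatives of this function up to order three are bounded by a fixed power of $1/\rho$. So is the $\ell^1$ norm of its kernel. Hence

$$\|u'-u''\|_1\le L^{O(1)}\|\mathcal Ku\|_1. \tag{A.6}$$

By (A.5) and (A.6), it remains to prove

$$\sum_E|u''|\lesssim\delta^{3/4}(\log L)^q\|u''\|_1. \tag{A.7}$$

*Step 3: decomposition along the arcs.* Fix a Schwartz function $\Theta$ on $\mathbb R^2$ with compact spectrum, equal to one at the origin and zero at the other lattice points. Put $U=\sum_su''_s\,\Theta(\cdot-s)$. Then $U(s)=u''_s$ and $\|U\|_1\lesssim\|u''\|_1$, and $\|U\|_{(4)}$ is finite.

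The spectrum of $U$ lies in a fixed bounded set. We lift $Z$ and $Z_0$ periodically to $\mathbb R^2$. Only finitely many lifted arcs are relevant.

With $\psi$ as in Lemma 3, define $U_\tau$ for $\tau\in\mathbb Z^2$ by $\hat U_\tau(\xi)=\psi(\ell\xi-\tau)\hat U(\xi)$. Thus $U=\sum_\tau U_\tau$. If $U_\tau\ne0$, choose a point of $Z$ within $\ell^{-4}$ of its spectrum. This point is at distance at least $c/(2L)$ from $Z_0$, so it has the form $(t_\tau,f(t_\tau))$ on one of the arcs.

If $A_2$ is large enough, Lemma 1a) gives three facts:

- all points of $Z$ within $10/\ell$ of the chosen point lie on the same arc;
- $\ell^{-1/2}\le|f''(t_\tau)|\le\ell^{1/2}$;
- $f$ is defined and satisfies $|f''(t)|\le2|f''(t_\tau)|$ for $|t-t_\tau|\le10/\ell$.

Group the indices $\tau$ according to the arc and to the power of two $\kappa$ with $\kappa\le|f''(t_\tau)|<2\kappa$. There are $O(\log\ell)$ groups.

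Within one group, monotonicity gives $\kappa\le|f''|\le2\kappa$ on the interval spanned by the $t_\tau$. Extend $f$ quadratically beyond this interval. By Taylor's formula on the original arc, and because $\ell^{-4}\le\kappa\ell^{-2}$, the spectrum of $U_\tau$ lies in $P_\tau(J_0)$ for an absolute constant $J_0$. Since $(t_\tau,f(t_\tau))$ is within $O(1/\ell)$ of $\tau/\ell$ and $|f'|\le1$, an interval of length $1/\ell$ contains $O(1)$ of the $t_\tau$.

Lemma 3 therefore applies to each group, and

$$\|U\|_{(4)}\lesssim(\log\ell)^{q_0+1}\Big\|\Big(\sum_\tau|U_\tau|^2\Big)^{1/2}\Big\|_1. \tag{A.8}$$

*Step 4: a reverse Hölder inequality.* Let $\check\psi$ be the inverse Fourier transform of $\psi$. Then

$$U_\tau(x)=\int U(x-\ell y)\,\check\psi(y)\,e^{i\tau\cdot y}\,dy.$$

Periodize in $y$ and apply Parseval's identity and the Cauchy–Schwarz inequality. This gives

$$\sum_\tau|U_\tau(x)|^2\lesssim\int|U(x-\ell y)|^2(1+|y|)^{-6}\,dy.$$

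For $x\in Q$, the square root of the right side is at most a constant times

$$\sum_{Q'}\big(1+\operatorname{dist}(Q,Q')/\ell\big)^{-3}|Q'|^{-1/2}\|U\|_{L^2(Q')}.$$

Integrating in $x$ shows that the last norm in (A.8) is $O(\|U\|_{(2)})$. Insert (A.1) and cancel the finite factor $\|U\|_{(4)}^{2/3}$. We obtain

$$\|U\|_{(4)}\lesssim(\log\ell)^{q}\,\|U\|_1,\qquad q=3(q_0+1).$$

*Step 5: return to the lattice.* The function $U$ is reproduced by convolution with a fixed Schwartz function. Hence $\sum_E|U(s)|\lesssim\int|U|\,\omega_E$, where

$$\omega_E(x)=\sum_{s\in E}(1+|x-s|)^{-3}.$$

We have $\omega_E\lesssim1$. Since $\ell\ge L$, every translate of $E$ has $O(\delta|Q|)$ points in $Q$, so $\int_Q\omega_E\lesssim\delta|Q|$. Hölder's inequality on each $Q$ gives

$$\int|U|\,\omega_E\lesssim\delta^{3/4}\|U\|_{(4)}.$$

Together with Step 4, this proves (A.7) and the theorem. ∎

### Preliminaries for Theorems 2 and 3

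Write $\|Dh\|_1=\sum_C|D_Ch|$. Write $\|Dh\|_E$ for the same sum over cliques anchored in $E$.

**Lemma 4:** For every $h$ on $S_0$,

$$\|h\|_{\ell^1(S_0)}\lesssim\|Dh\|_1+\|\mathcal Kh\|_{\ell^1(S)}.$$

*Proof:* First let $N=k$, and suppose the right side vanishes. Then $h$ is a polynomial of degree less than $k$. Since $\sum\gamma_t=1$, the polynomial $\mathcal Kh$ has the same leading form as $h$. It vanishes on a $k\times k$ grid, so it is zero, and hence $h=0$. The right side is thus a norm on a fixed finite-dimensional space, which proves this case. For general $N$, sum over all $k\times k$ subsquares of $S$. ∎

Divide all grey levels by $\Delta$. We may then assume $\Delta=1$ and $\lambda\nu=1$. Put $a=\phi'(2^kG)\in(0,1]$ and $\Gamma=L^{A_0}$, and let $E$ be the edge set of $X^0$.

For $A$ large, the first coefficient in (3.1) is at most $a/4$. Apply Theorem 1 to each $D^\alpha g$, and note that $\mathcal K$ commutes with $D^\alpha$. For every finitely supported $g$ on $\mathbb Z^2$, this gives

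$$\|Dg\|_E\le\frac a4\|Dg\|_1+O(\Gamma)\|\mathcal Kg\|_1. \tag{$*$}$$

### Proof of Theorem 2

We may assume $\nu\le G$, since otherwise (4.1) is trivial. Let $X$ be stationary and put $h=X-X^0$. The following lemma halves a local bound on $h$.

**Lemma 5:** There are constants $A_3$ and $A_4$ with the following property. Let $m\ge L^{A_4}\nu$ and $R=(A_3m/\nu)^{1/2}$. Suppose that the square $\mathcal B$ of radius $6R\log R+2w$ about a pixel $s$ lies in $S$, and that $|h|\le m$ and $|\eta|\le b\nu$ on $\mathcal B$. Then $|h_s|\le m/2$.

*Proof:* We choose $A_3\ge2w$ below, and then take $A_4$ large enough that $R\ge A_3\Gamma$. Define

$$\chi_t=\big(e^{-|t-s|/R}-R^{-6}\big)_+,\qquad g=\chi h,$$

$$W=\|g\|_1+m,\qquad V^2=\sum_t\chi_t(\mathcal Kh)_t^2 .$$

*Commutators.* Let $\tilde\chi=(\chi+R^{-6})1_{\mathcal B}$. Then $\sum\tilde\chi\lesssim R^2$ and $\sum(\tilde\chi-\chi)\lesssim R^{-2}$. In particular, $\sum\tilde\chi|h|\lesssim W$.

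Suppose $|t-t'|\le w$ and one of $t,t'$ is in the support of $\chi$. Then $\tilde\chi_t$ and $\tilde\chi_{t'}$ are comparable, and $|\chi_t-\chi_{t'}|\lesssim\tilde\chi_t/R$. Put $e=\mathcal Kg-\chi\,\mathcal Kh$, and let $\chi_C$ be the value of $\chi$ at the anchor of $C$. It follows that

$$\|e\|_1+\sum_C|D_Cg-\chi_CD_Ch|\lesssim W/R,\qquad\|\mathcal Kg\|_1\lesssim RV+W/R.$$

On the support of $e$ we have $|\mathcal Kh|\lesssim m$. Also $\sum\tilde\chi h^2\lesssim mW$. By the Cauchy–Schwarz inequality,

$$|\langle\mathcal Kh,e\rangle|\lesssim R^{-1}(V+m/R)(mW)^{1/2}.$$

*Stationarity.* The image $X-g=(1-\chi)X+\chi X^0$ lies in $[0,G]^{S_0}$. Differentiating $\mathcal H$ toward it gives

$$\sum_Cz_C\,D_Cg+2\lambda\langle\mathcal Kh-\eta,\mathcal Kg\rangle\le0 .$$

Here $z_C=\phi'(D_CX)$ if $D_CX\ne0$, and $z_C=-\operatorname{sign}(D_Cg)$ otherwise. We use only the bounds

$$|z_C|\le1,\qquad z_C\,D_CX\ge a|D_CX|-\nu. \tag{A.9}$$

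They also hold for $\mathcal H_\nu$. In that case, with $y=D_CX$,

$$z_C=\phi'\big(\sqrt{y^2+\nu^2}\big)\,\frac{y}{\sqrt{y^2+\nu^2}},$$

and $\sqrt{y^2+\nu^2}\le2^{k-1}G+G\le2^kG$.

*The regularization term.* If $C$ is not anchored in $E$, then $|D_CX^0|\le b\nu$, and (A.9) gives $z_CD_Ch\ge a|D_Ch|-O(\nu)$. If $C$ is anchored in $E$, then $z_CD_Ch\ge(a-2)|D_Ch|$. Multiply by $\chi_C$, sum, and use the commutator bound:

$$\sum_Cz_CD_Cg\ge a\|Dg\|_1-2\|Dg\|_E-O(\nu R^2+W/R).$$

By $(*)$ and Lemma 4,

$$\sum_Cz_CD_Cg\ge c\|g\|_1-O\big(\Gamma RV+\Gamma W/R+\nu R^2\big).$$

*The data term.* We have $\lambda|\eta|\le b$ on $\mathcal B$, and $m\le W$. Therefore

$$\begin{aligned}2\lambda\langle\mathcal Kh-\eta,\mathcal Kg\rangle&\ge2\lambda V^2-2\lambda|\langle\mathcal Kh,e\rangle|-2b\|\mathcal Kg\|_1\\&\ge\lambda V^2-O\big(\lambda mW/R^2+RV+W/R\big).\end{aligned}$$

*Absorption.* Add the last two estimates, and bound the term $O(\Gamma RV)$ by $\lambda V^2/2+O(\Gamma^2R^2\nu)$. This gives

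$$\|g\|_1+\lambda V^2\lesssim\Gamma^2R^2\nu+\Big(\frac\Gamma R+\frac{\lambda m}{R^2}\Big)W,$$

with a constant independent of $A_3$. The coefficient of $W$ is at most $2/A_3$. Fix $A_3$ so large that the term in $\|g\|_1$ can be absorbed on the left. Since $R^2\nu=A_3m$, we obtain $\|g\|_1+\lambda V^2\lesssim\Gamma^2m$. Consequently

$$\|g\|_1\lesssim\Gamma^2m,\qquad\|\mathcal Kg\|_2\le V+\|e\|_1\lesssim\Gamma^2(m\nu)^{1/2}.$$

*The value at $s$.* Split the Fourier inversion integral for $g_s$ into the $\rho$-neighborhood of $Z$ and its complement. By Lemma 1b) and Plancherel's theorem,

$$|h_s|\le2|g_s|\lesssim\rho\|g\|_1+\rho^{-A_1}\|\mathcal Kg\|_2 .$$

Take $\rho=c\,\Gamma^{-2}$ with $c$ small. Then

$$|h_s|\le m/4+O(\Gamma^{2A_1+2})(m\nu)^{1/2}.$$

This is at most $m/2$ when $A_4$ is large. ∎

To finish the proof of Theorem 2, let $m_j=2^{-j}G$. Let $r_j$ be the radius in Lemma 5 for $m=m_j$. Initially $|h|\le m_0$ on the square of radius $r$ about $s$. As long as $m_j\ge L^{A_4}\nu$, the lemma improves the bound $m_j$ to $m_{j+1}$, at the cost of reducing the radius by $r_j$.

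The corresponding values of $R$ decrease geometrically from $(A_3G/\nu)^{1/2}\lesssim\sqrt\mu$, and all of them exceed $w$. The total reduction is therefore $O(\sqrt\mu\log\mu)$, which is less than $r$ for $A$ large. When the process stops, $|h_s|\le L^{A_4}\nu$. ∎

### Proof of Theorem 3

Let $h=X-X^0$. After the normalization, grey levels are multiples of a unit $\iota$, the reciprocal of the original $\Delta$. The hypothesis on $\nu$ becomes $\nu/\iota\le L^{-A}$.

For $A$ large we have $b\nu<\iota$. Hence $D_CX^0=0$ for every clique not anchored in $E$. Such a clique contributes at least $a|D_Ch|$ to $\mathcal H(X)-\mathcal H(X^0)$. Any other clique contributes at least $-|D_Ch|$. Thus

$$\mathcal H(X)-\mathcal H(X^0)\ge a\|Dh\|_1-2\|Dh\|_E+\lambda\|\mathcal Kh\|_2^2-2b\|\mathcal Kh\|_1,$$

where the norms of $\mathcal Kh$ are taken over $S$.

Choose a cutoff $0\le\chi\le1$ that equals one within distance $w$ of $E$, vanishes within distance $2w$ of $\mathbb Z^2\setminus S$, and has Lipschitz constant $O(L^{-A})$. Applying $(*)$ to $\chi h$ gives

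$$\|Dh\|_E\le\frac a4\|Dh\|_1+O(\Gamma)\|\mathcal Kh\|_1+O(\Gamma L^{-A})\|h\|_1 .$$

Combine the last two displays with Lemma 4. For $A$ large,

$$\mathcal H(X)-\mathcal H(X^0)\ge c\|h\|_1+\sum_{s\in S}\Big(\lambda(\mathcal Kh)_s^2-O(\Gamma)\,|(\mathcal Kh)_s|\Big).$$

Each summand is at least $-O(\Gamma^2\nu)$, and it vanishes when $(\mathcal Kh)_s=0$. Every nonzero value of $h$ has modulus at least $\iota$, so $\mathcal Kh$ is nonzero at no more than $(2w+1)^2\|h\|_1/\iota$ sites. The sum is therefore at least $-O(\Gamma^2L^{-A})\|h\|_1$.

For $A$ large we conclude that $\mathcal H(X)-\mathcal H(X^0)\ge(c/2)\|h\|_1$. Restoring the original units gives (4.2). ∎
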